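# A Short Correctness Proof for Approximate Top-k Attribute Recommendation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribute recommendation asks for the $k$ attributes whose distributions differ most between two subsets of a table. Chen, Zhang, Huang and Wang gave a sampling algorithm, AFFAIR, that answers this query within an additive error under the Kolmogorov–Smirnov (KS), Chebyshev, Euclidean and Earth Mover distances. We give a short proof of their correctness theorem for the unmodified algorithm and all four distances, in their model of a randomly ordered table. The proof rests on one tail bound for sample counts. For the KS and Chebyshev distances, that bound follows by averaging two standard exponents.

We also bound the expected data access. For the KS and Chebyshev distances, our bound implies the published one under a mild condition on support sizes, which always holds at the authors' failure probability $1/n$. We show that the published bound can fail without such a condition, and that the other two distances need a polynomial dependence on the support size.

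## 1 INTRODUCTION

A common first step in trend analysis is to select two groups of records by predicates and look for attributes on which the groups differ. Scanning a large table for this purpose is expensive. SeeDB [12] and TopKAttr [13] therefore estimate the differences from samples.

AFFAIR [2] extends this approach to four distances and permits an additive error $\epsilon$. It doubles its sample until certain confidence intervals are narrow enough. Its main theorem [2, Thm. 1] says that the answer is correct with probability at least $1-p_f$. A companion result [2, Thm. 2] bounds the expected running time.

The original analysis, the only one we know of, has several stages. It inverts a Bernstein inequality in each coordinate at logarithmically many confidence levels. It combines the resulting quantiles into a bound on the expected error, applies concentration around that expectation, and divides the failure probability between the two groups. The running time then comes from solving a further quadratic inequality.

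**Main contributions.** We show that these stages can be skipped. AFFAIR's confidence radius is at least a simple expression in the sample counts (Lem. 3), and that expression bounds the error directly (Lem. 2). This gives:

- **Correctness (Thm. 1).** We prove the main theorem in full, for all four distances, any $\epsilon$ and $p_f$, and possibly overlapping predicates.
- **Running time (Thm. 2).** A waiting-time argument bounds the expected data access for $\epsilon\le1$ and constant initial sample size. For the KS and Chebyshev distances, it implies the published bound whenever every support size is at most $2n_1n_2/p_f$, where $n_1,n_2$ are the group sizes. We do not prove the published bound without restriction, because it is false in that generality. Sec. 5 gives counterexamples.

We use no lemma of [2] as a black box. The only imported results are textbook Chernoff and Azuma–Hoeffding inequalities.

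## 2 PRELIMINARIES

### 2.1 Problem Statement

A table has $n$ records and a set $A$ of $d$ attributes. Attribute $\alpha$ takes $s_\alpha$ distinct values. Two predicates select nonempty sets $\mathcal S_1,\mathcal S_2$ of sizes $n_1,n_2$, and $\eta=\min(n_1,n_2)/n$.

For a fixed attribute, let $\mathbf p_j$ be its vector of relative frequencies in $\mathcal S_j$. For the KS distance, all frequencies and counts are taken to be *cumulative*. The four distances then have the common form

$$D(\alpha)=\|\mathbf p_1-\mathbf p_2\|,\qquad \|\mathbf v\|:=2^{-1/\nu}\|\mathbf v\|_\nu .$$

Here $\nu=\infty$ for KS and Chebyshev, $\nu=2$ for Euclidean, and $\nu=1$ for Earth Mover as defined in [2]. Any two distributions are at distance at most $1$.

**Definition 1 (Approximate top-$k$ answer [2]).** Let $1\le k\le d$, and let $\alpha_i^*$ have the $i$-th largest value of $D$. Attributes $\alpha'_1,\dots,\alpha'_k$ with estimates $\hat D(\alpha'_i)$ form an *$\epsilon$-approximate answer* if, for all $i\le k$,

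$$|D(\alpha'_i)-\hat D(\alpha'_i)|\le\epsilon\quad\text{and}\quad|D(\alpha^*_i)-\hat D(\alpha'_i)|\le\epsilon .$$

As in [2], the records are in uniformly random order and the algorithm reads prefixes. Suppose a prefix contains $m_j$ records of $\mathcal S_j$. Conditionally on $m_j$, these form a uniformly random $m_j$-subset of $\mathcal S_j$. Let $\mathbf q_j$ be their frequency vector and set $\hat D(\alpha)=\|\mathbf q_1-\mathbf q_2\|$.

### 2.2 Existing Solutions

**The radius of AFFAIR.** Fix an attribute and a group $j$. Write $s=s_\alpha$, $N=n_j$ and $m=m_j$, and let $\mathbf X=m\mathbf q_j$ be the vector of sample counts. For $b>0$, $0\le x\le m$ and $G=x/m$, define

$$y_b(x)=b+\sqrt{b^2+2bx},$$

$$z_b(x)=\frac{m}{m+2b}\left(2bG-\frac{2b}3+\sqrt{2bx(1-G)+\tfrac49b^2(1+3G)}\right).$$

These are $m\epsilon_2$ and $m\epsilon_1$ of [2, Lems. 4 and 5], after expanding. Let $\tau=\lceil\log_2N\rceil$, $a_g=\ln(2^{g+1}s)$ and $K=\max(m,N-m)$. Set

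$$U_j=2^{-\tau}+\frac1m\sum_{g=1}^{\tau}2^{-g}\Big\|\big(\max\{y_{a_g}(X_i),z_{a_g}(X_i)\}\big)_{i\le s}\Big\|_\nu,$$

$$h_j^2=\frac{(N-m)K}{4m(N-\frac12)(K-\frac12)}.$$

Thus $U_j$ is the output of [2, Algo. 1] or its variant in [2, Sec. 3.4]. For a failure probability $\delta\in(0,1)$, the radius is

$$r(\alpha)=\rho_1+\rho_2,\qquad \rho_j=U_j+h_j\sqrt{2\ln\frac{h_1+h_2}{\delta h_j}}. \tag{1}$$

The last term is read as $0$ if $h_j=0$. If either sample is empty, then $r=\infty$.

**The original justification.** In [2], $U_j$ is treated as a fixed upper bound on the expected error, although it is computed from the same sample. Also, the share of $\delta$ given to one group depends on the other group's sample size. That size carries information about the first sample when the predicates overlap. Neither issue arises in the argument below.

## 3 APPROXIMATION OF METRIC FUNCTIONS

We keep the notation of Sec. 2.2 and put

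$$a=\ln(4s),\qquad y=y_a,\qquad B=\big\|(y(X_i))_{i\le s}\big\|_\nu,\qquad H=mh_j .$$

We write $B_j$ for $B$ when the group matters. Note that

$$y(x)^2=2a\,(x+y(x)),\qquad a+\sqrt{2ax}\le y(x)\le2a+\sqrt{2ax}. \tag{2}$$

### 3.1 Standard Inequalities

**Chernoff bounds.** Each $X_i$ is hypergeometric. A hypergeometric variable $Y$ with mean $\mu>0$ has variance at most $\mu$. For real $\lambda$ and $\Delta>0$, it satisfies [6, Thm. 4], [7, Thms. 2.1 and 2.10]

$$\ln\mathbb E e^{\lambda(Y-\mu)}\le\mu(e^\lambda-1-\lambda), \tag{3}$$

$$\mathbb P(Y\ge\mu+\Delta)\le e^{-\Delta^2/(2(\mu+\Delta))},\qquad \mathbb P(Y\le\mu-\Delta)\le e^{-\Delta^2/(2\mu)}. \tag{4}$$

**Bounded differences.** Suppose the $i$-th increment of a martingale lies, given the past, in an interval of length $c_i$. The Azuma–Hoeffding inequality [9] says that the martingale gains at least $t\ge0$ with probability at most $\exp(-2t^2/\sum_ic_i^2)$.

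The following consequence is due to El-Yaniv and Pechyony [5], and it is also used in [2]. We include its proof for completeness. Call a function of the sample *stable* if exchanging one sampled record for an unsampled one changes it by at most $1$.

**Lemma 1.** *For a uniformly random $m$-subset with $1\le m<N$, every stable $\varphi$ and every $t\ge0$ satisfy*

$$\mathbb P(\varphi-\mathbb E\varphi\ge t)\le e^{-t^2/(2H^2)}.$$

*Moreover, $H^2\le m/3$.*

### 3.2 Bounds on the Error and the Radius

The next lemma is the core of the proof. It compares the error with the random quantity $B$ directly. Its factor $\frac12$ lets both groups use the same $\delta$.

**Lemma 2.** *For each of the four distances, a uniformly random $m$-subset with $1\le m<N$, and every $t\ge0$,*

$$\mathbb P\big(\|\mathbf X-\mathbb E\mathbf X\|>B+t\big)\le\tfrac12e^{-t^2/(2H^2)}.$$

The only property of formula (1) that we need is the following deterministic estimate.

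**Lemma 3.** *Let $L=\ln(1/\delta)$. If both samples are nonempty, then*

$$\min\Big\{1,\frac{B_j}{m_j}\Big\}+h_j\sqrt{2L}\ \le\ \rho_j\ \le\ \frac{4B_j}{m_j}+(h_1+h_2)\sqrt{2L+2}.$$

## 4 APPROXIMATE TOP-k QUERY PROCESSING

For a function $F$ on the current candidate set $C$, let $F_{(i)}$ be its $i$-th largest value. Let $\ell_0<n$ be the initial prefix length. Set $I=\lceil\log_2(n/\ell_0)\rceil$ and $\delta=p_f/(dI)$.

**Algorithm 1 (AFFAIR [2, Algo. 2]).** Start with $C=A$. For $\ell=\ell_0,2\ell_0,4\ell_0,\dots$, while $\ell<n$:

1. From the first $\ell$ records, compute $\hat D$, $\underline D=\hat D-r$ and $\overline D=\hat D+r$ on $C$.
2. Let $\alpha'_1,\dots,\alpha'_k$ have the $k$ largest estimates, in order. Return them if, for every $i\le k$,
$$r(\alpha'_i)\le\epsilon,\qquad \underline D_{(i)}\ge\hat D_{(i)}-\epsilon,\qquad \overline D_{(i)}\le\hat D_{(i)}+\epsilon .$$
3. Remove from $C$ every $\alpha$ with $\overline D(\alpha)<\underline D_{(k)}$.

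If no round returns, scan the table and return the exact top $k$ of $C$ with their exact values.

**Theoretical analysis.** The first theorem is the main theorem of [2].

**Theorem 1.** *For each of the four distances, every $\epsilon>0$ and every $p_f\in(0,1)$, Algo. 1 returns an $\epsilon$-approximate answer with probability at least $1-p_f$.*

Following [2], we measure running time by data access. A retrieved record costs one unit per candidate attribute, and at most $d$ units in total.

**Theorem 2.** *Let $0<\epsilon\le1$, $\ell_0=O(1)$ and $\bar s=\max_\alpha s_\alpha$. The expected cost of Algo. 1 is*

$$O\left(\min\left\{dn,\ \frac{d\,\big(\ln(dI/p_f)+V\big)}{\epsilon^2\eta}\right\}\right),\qquad
V=\ln(4\bar s)\cdot\begin{cases}1&\text{KS, Chebyshev},\\ 1+\epsilon\sqrt{\bar s}&\text{Euclidean},\\ \bar s&\text{Earth Mover}.\end{cases}$$

**Comparison with the published bound.** The bound stated in [2, Thm. 2], and derived there for the KS radius, is

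$$O\left(\min\left\{dn,\ \frac1{\epsilon^2\eta}\sum_{\alpha\in A}\Big(\log^{1/2}\frac{d\log n}{p_f}+\sum_{j=1}^2\log^{1/2}(n_js_\alpha)\Big)^2\right\}\right). \tag{5}$$

Each summand is at least $\log(dn_1n_2\log n/p_f)$. Hence, for KS and Chebyshev, Thm. 2 implies (5) whenever $\bar s\le2n_1n_2/p_f$. This condition holds for every table when $p_f=1/n$, the setting used in [2]. It holds for every $p_f$ when $s_\alpha$ counts only the values occurring in $\mathcal S_1\cup\mathcal S_2$.

## 5 THEORETICAL ANALYSIS

**Proof of Lem. 1.** Let $W$ be the smaller of the sample and its complement, so $|W|=N-K$. Reveal its elements in random order and consider the martingale of conditional expectations of $\varphi$.

Compare two possible choices $u,v$ for the $i$-th element. Transposing $u$ and $v$ turns a uniform completion after $u$ into a uniform completion after $v$. It changes $W$ only if $v\notin W$, which has probability $K/(N-i)$, and then by a single exchange. So we may take $c_i=K/(N-i)$. Since $x^{-2}\le(x-\frac12)^{-1}-(x+\frac12)^{-1}$ for $x\ge1$,

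$$\sum_{i=1}^{N-K}c_i^2\le K^2\Big(\frac1{K-\frac12}-\frac1{N-\frac12}\Big)=4H^2 .$$

The Azuma–Hoeffding inequality gives the tail bound. Finally, $N-m\le K$ and $N\ge K+1$ give $H^2\le mK^2/(4K^2-1)\le m/3$. □

**Proof of Lem. 2.** Write $\mu_i=\mathbb EX_i$ and $\mathbf Z=\mathbf X-\mathbb E\mathbf X$.

*KS and Chebyshev.* Fix a coordinate $i$ and a sign, and let $\mathcal E$ be the event $\pm Z_i>y(X_i)+t$. If $\mathcal E$ is possible, let $x$ be the value of $X_i$ on $\mathcal E$ that is closest to $\mu_i$. Put $\Delta=|x-\mu_i|$. Then $\Delta>y(x)+t$, and $\mathcal E$ implies $\pm Z_i\ge\Delta$.

The count $X_i$ is stable, so Lem. 1 and (4) give $\mathbb P(\mathcal E)\le e^{-J}$ with

$$J=\max\Big\{\frac{\Delta^2}{2H^2},\ \frac{\Delta^2}{2(x+\Delta)}\Big\}.$$

The weights $t/\Delta$ and $y(x)/\Delta$ sum to at most $1$. Averaging the two exponents with these weights and using (2),

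$$J\ge\frac{t\Delta}{2H^2}+\frac{y(x)\Delta}{2(x+\Delta)}\ge\frac{t^2}{2H^2}+\frac{y(x)^2}{2(x+y(x))}=\frac{t^2}{2H^2}+a .$$

The event $\|\mathbf Z\|_\infty>B+t$ implies one of these $2s$ events, and $2se^{-a}=\frac12$. This proves the lemma for both distances.

For the other two distances, it suffices to find a stable $\varphi$ such that, for every sample,

$$\|\mathbf Z\|-B\le\varphi-\mathbb E\varphi-0.7\sqrt m. \tag{6}$$

Indeed, Lem. 1 then applies at $t+0.7\sqrt m$, and $0.49m/(2H^2)\ge0.735>\ln2$.

*Euclidean.* Take $\varphi=\|\mathbf Z\|$. It is stable, because an exchange moves one unit between two coordinates. We have $\mathbb E\varphi\le(\frac12\sum_i\operatorname{Var}X_i)^{1/2}\le0.71\sqrt m$, while (2) gives $B\ge\sqrt{2am}\ge1.66\sqrt m$. Hence (6) holds.

*Earth Mover.* If $s=1$, then $\mathbf Z=0$ and the lemma is trivial. Otherwise set

$$\gamma=\sqrt{\ln s},\qquad\kappa_i=1+\sqrt{\mu_i}/\gamma,\qquad\varphi=\sum_i(Z_i-\gamma^2\kappa_i)_+ .$$

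An exchange raises one term by at most $1$ and lowers another by at most $1$, so $\varphi$ is stable.

For $\kappa>1$ we have $e^{1/\kappa}-1-1/\kappa\le1/(2(\kappa-1)^2)$. Thus (3) gives $\mathbb Ee^{Z_i/\kappa_i}\le e^{\gamma^2/2}$, which is also trivially true when $\mu_i=0$. Using $u_+\le\kappa e^{u/\kappa-1}$, then $\sum_i\sqrt{\mu_i}\le\sqrt{sm}$ and $\gamma^2\ge\ln2$, we get

$$\mathbb E\varphi\le\sum_i\frac{\kappa_i}{e\sqrt s}\le s+0.45\sqrt m .$$

Since $\sum_iZ_i=0$, the norm is determined by the coordinates with $X_i>\mu_i$. On these, we may replace $\mu_i$ by $X_i$ in the threshold:

$$\|\mathbf Z\|=\sum_i(Z_i)_+\le\varphi+s\gamma^2+\gamma\sum_i\sqrt{X_i}.$$

On the other hand, $a=\gamma^2+\ln4$ gives $\sqrt{2a}\ge\gamma+\sqrt{\ln4}\ge\gamma+1.17$. By (2) and $\sum_i\sqrt{X_i}\ge\sqrt m$,

$$B\ge s\gamma^2+s+\gamma\sum_i\sqrt{X_i}+1.17\sqrt m .$$

The last three displays give (6). □

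**Proof of Lem. 3.** We have $z_b(x)\le\frac43b+\sqrt{2bx+\frac{16}9b^2}\le\frac43y_b(x)$. Also $a\le a_g\le ga$, so $y\le y_{a_g}\le gy$. The $g$-th norm in $U_j$ therefore lies between $B$ and $\frac43gB$.

The weights in $U_j$ sum to $1$, so $U_j\ge\min\{1,B/m\}$. Since $\sum_gg2^{-g}\le2$ and $2^{-\tau}\le1/m\le B/m$, we also have $U_j\le4B/m$. The bounds on the second term of $\rho_j$ follow from $0\le\ln u\le u$ at $u=(h_1+h_2)/h_j$. □

**Proof of Thm. 1.** Fix a round, an attribute and a group $j$, and condition on $m_j$ alone. If $1\le m_j<n_j$, apply Lem. 2 with $t=H\sqrt{2L}$. As $\|\mathbf q_j-\mathbf p_j\|\le1$ always, we obtain

$$\|\mathbf q_j-\mathbf p_j\|\le\min\{1,B_j/m_j\}+h_j\sqrt{2L}$$

except with probability $\delta/2$. If $m_j=n_j$, the error is zero, and if $m_j=0$, the radius is infinite.

There are two groups, $d$ attributes and at most $I$ rounds. By Lem. 3 and the triangle inequality, with probability at least $1-p_f$ we have $\underline D\le D\le\overline D$ for all attributes in all rounds. Assume this event.

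Order statistics are monotone, so $\underline D_{(i)}\le D_{(i)}\le\overline D_{(i)}$. A removed attribute satisfies $D(\alpha)\le\overline D(\alpha)<\underline D_{(k)}\le D_{(k)}$. Hence pruning preserves $D_{(i)}=D(\alpha_i^*)$ for all $i\le k$, and the final scan is correct if it is reached.

If Step 2 returns, its first test gives $|D(\alpha'_i)-\hat D(\alpha'_i)|\le\epsilon$. Its other two tests place $D(\alpha_i^*)=D_{(i)}$ within $\epsilon$ of $\hat D_{(i)}=\hat D(\alpha'_i)$. □

**Proof of Thm. 2.** By monotonicity of order statistics, Step 2 returns as soon as all radii are at most $\epsilon$. By (2),

$$B\le\begin{cases}2a+\sqrt{2am}&\nu=\infty,\\ 2a\sqrt s+\sqrt{2am}&\nu=2,\\ 2as+\sqrt{2asm}&\nu=1.\end{cases}$$

Also $h_j^2\le1/(3m_j)$. By Lem. 3, all radii are therefore at most $\epsilon$ once both $m_j$ reach $M=\lceil c(L+V)/\epsilon^2\rceil$, for an absolute constant $c$. This holds for every sample, whether or not the intervals are correct.

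The cost is always $O(dn)$, because the prefix lengths double. If some $n_j<M$, then $n<M/\eta$ and we are done.

Otherwise, let $T_j$ be the position of the $M$-th record of $\mathcal S_j$. Each record outside $\mathcal S_j$ is equally likely to fall in any of the $n_j+1$ gaps formed by $\mathcal S_j$. Thus

$$\mathbb ET_j=M\,\frac{n+1}{n_j+1}\le\frac M\eta .$$

Every round that does not return has $\ell<T:=\max(T_1,T_2)$. The total cost is therefore at most $d(\ell_0+4T)$, and its expectation is at most $d(\ell_0+8M/\eta)$. □

**Why (5) needs restrictions.** In both examples below, take $k=1$, $\epsilon=p_f=\frac12$ and $\mathcal S_1=\mathcal S_2$. All estimates are then zero and nothing is pruned. The algorithm cannot stop while any radius exceeds $\frac12$.

1. *Euclidean and Earth Mover.* Let both groups be the whole table, with one attribute taking $n$ distinct values. Since $y\ge2a$, we have $B\ge\sqrt n$. By Lem. 3, $r\ge2$ while $m\le\sqrt n$. The cost is $\Omega(\sqrt n)$, whereas (5) gives $O(\log n)$.
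2. *KS and Chebyshev.* Let $d=n_1=n_2=\lceil\ln n\rceil$. Give one attribute $n$ distinct values and make the others constant. The first attribute always has $B\ge2\ln(4n)\ge m$, so its radius is at least $2$. The cost is $\Theta(n\log n)$, whereas (5) gives $O(n\log\log n)$.

## 6 RELATED WORK

The algorithm, its radius and the comparison of ranked confidence bounds are due to Chen et al. [2]. The reduction to one error per group comes from TopKAttr [13]. So does the approach in our Euclidean case, which bounds an expectation and then applies concentration. The exponential bound on $u_+$ and the waiting-time identity are standard.

The closest precursor of Lem. 2 is due to Cohen, Kontorovich and Wolfer [4]. For independent samples, they bound the total variation error by $\sum_i\sqrt{q_i/m}+3\sqrt{\ln(2/\delta)/(2m)}$ with probability at least $1-\delta$. Data-dependent bounds in the maximum norm appear in [3, 8], also for independent samples. These results do not directly validate (1), whose deviation term has a smaller constant and a finite-population correction. Such corrections for sample means are studied in [1, 10, 11].

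## 7 CONCLUSION

The correctness of AFFAIR for all four distances follows from one tail bound and the monotonicity of order statistics. The proof also simplifies the implementation. Replacing $\rho_j$ by the left side of Lem. 3 gives a radius that is never larger and needs no sum over confidence levels. Thms. 1 and 2 hold for that radius by the same proofs.
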